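# A SHORT PROOF THAT OVERPARAMETRIZATION IS HARMLESS IN TWO-LAYER RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

Wang and Lin showed that a two-layer ReLU network fitted by least squares with the scaled variation penalty has expected excess risk of order $\sqrt{\log n/n}$ whenever its width exceeds the sample size $n$. We give a short proof for the same estimator and tuning parameter. Carathéodory's theorem supplies a network that agrees with the target on the sample, and one Gaussian width estimate controls both the noise and the random design. No approximation rate, group lasso reformulation, counting argument, union bound or truncation is needed. The resulting bound has no approximation term, its constant is absolute, and a smaller tuning parameter removes the logarithm.

## 1. Introduction.

A neural network with more hidden units than observations can fit pure noise, yet such networks often predict well when their weights are penalized. Two-layer ReLU networks are the simplest setting in which this can be proved for every global minimizer. Two questions then arise. Which properties of the network does the proof need? And how much must one know about the minimizers?

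Suppose that $Y_i=f^*(X_i)+\varepsilon_i$ for $1\le i\le n$, with random predictors in the unit ball of $\mathbb R^d$ and Gaussian noise of level $\sigma_\varepsilon$. Let $g(\theta;\cdot)$ be a two-layer ReLU network of width $m$ with scaled variation norm $\nu(\theta)$, and let $\hat\theta$ minimize

$$
J_n(\theta;\lambda)=\frac1{2n}\sum_{i=1}^n\big(Y_i-g(\theta;X_i)\big)^2+\lambda\,\nu(\theta). \tag{1.1}
$$

The main result of Wang and Lin (2021, Theorem 5.1) concerns $m\ge n+1$ and $\lambda=4\sigma_\varepsilon\sqrt{\tau\log(n/d)/n}$ with $\tau\ge1$. It states that, for some constant $c_*$,

$$
\mathbb E\|g(\hat\theta;\cdot)-f^*\|_{L^2(\mu)}^2\le c_*\|f^*\|_{\mathcal R}\left(\|f^*\|_{\mathcal R}\,m^{-1-2/d}+\sqrt{\frac{\log n}{n}}\right). \tag{1.2}
$$

Their proof first establishes a sharp approximation rate by stratified sampling. It then divides the weight space into cones and identifies (1.1) with a group lasso. A count of the cones and a union bound for quadratic forms control $\nu(\hat\theta)$ with high probability. Finally, the responses are truncated and a Rademacher bound is applied.

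We show that the probabilistic argument needs only two properties of the convex hull of the neurons: it is uniformly bounded, and its Gaussian width on any sample is at most $\sqrt{8/n}$. Of the minimizer we use only that it does at least as well as one network interpolating $f^*$. This comparison bounds the empirical error and $\nu(\hat\theta)$ together, for every realization of the data. There is thus no exceptional event on which the unbounded estimator requires separate treatment.

### 1.1. Related work.

The revised version of the source paper (Wang and Lin, 2023) covers all widths. It retains the group lasso and an approximation theorem, and its overparametrized rate is $\sqrt{d\log n/n}$. E, Ma and Wu (2019) gave a short analysis of the $\ell_1$ path norm penalty, but they clip the network, truncate the loss, and obtain a bound in probability. For fixed $d$, Parhi and Nowak (2023) and Yang and Zhou (2024) obtained the faster rate $n^{-(d+3)/(2d+3)}$ up to logarithms. Their results concern constrained or clipped estimators and rest on entropy or local complexity estimates.

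Closest to our argument in outline is Taheri, Xie and Lederer (2021), who derive a lasso-type bound on the empirical error and transfer it to the population. They use entropy integrals, and their bounds hold in probability and grow with the number of parameters.

Our ingredients have known antecedents. Carathéodory's theorem is used for infinite dictionaries by Rosset et al. (2007) and Bach (2017). The width estimate is the contraction argument of Bartlett and Mendelson (2002) and Neyshabur, Tomioka and Srebro (2015), and the symmetrization is classical. The idea that an event of constant probability suffices for bounds in expectation, through Gaussian concentration, is due to Bellec and Tsybakov (2016) and Bellec, Lecué and Tsybakov (2017). Lemma 4.2 below is a pathwise variant of Proposition 3.1 of the latter paper. Our contribution is to combine these ideas into a direct proof of (1.2).

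### 1.2. Organization of the paper.

Section 2 fixes the setting and states the three classical facts that we use. Sections 3 and 4 give the deterministic and probabilistic lemmas. Section 5 contains the risk bound and examines its sharpness, and Section 6 concludes. All proofs are in the Appendix. Appendices A–C constitute the entire proof of (1.2).

## 2. Preliminaries.

### 2.1. Notations and classical facts.

Write $\sigma(t)=\max(t,0)$, and let $\mathbb B^d$ be the closed Euclidean unit ball. For $y,z\in\mathbb R^n$, put $\langle y,z\rangle_n=n^{-1}\sum_i y_iz_i$, $\|z\|_n^2=\langle z,z\rangle_n$ and $\bar z=n^{-1}\sum_i z_i$. In these expressions a function $h$ stands for the vector $h(X)=(h(X_1),\dots,h(X_n))$. The letter $C$ denotes an absolute constant that may change from line to line.

With $\xi\sim N(0,I_n)$, the Gaussian width of a bounded set $H\subset\mathbb R^n$ is
$$
\gamma(H)=\mathbb E_\xi\sup_{z\in H}\langle \xi,z\rangle_n .
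$$

- **(F1) Carathéodory's theorem.** The convex hull of a compact subset of $\mathbb R^n$ is compact, and each of its points is a convex combination of $n+1$ points of the subset.
- **(F2) Gaussian comparison.** If $\Phi:H\to\mathbb R^n$ is $L$-Lipschitz for the Euclidean norm, then $\gamma(\Phi(H))\le L\gamma(H)$. This is the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11).
- **(F3) Gaussian concentration.** For a nonempty closed set $A\subset\mathbb R^n$ and the Euclidean distance, $\mathbb E\exp\{\operatorname{dist}(\xi,A)^2/4\}\le 1/\mathbb P(\xi\in A)$ (Maurey, 1991; Ball, 1997, Theorem 8.1).

### 2.2. Networks and target functions.

For $w=(v,b)\in\mathbb R^{d+1}$, let $\phi_w(x)=\sigma(\langle v,x\rangle+b)$. A network of width $m$ and its scaled variation norm are
$$
g(\theta;\cdot)=\sum_{k=1}^m a_k\phi_{w_k}+c,\qquad \nu(\theta)=\sum_{k=1}^m|a_k|\,\|w_k\|_2 .
$$
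Wang and Lin (2021) include the intercept $c$ in their networks but omit it from their displayed objective. We therefore treat both conventions: $c=0$, and $c$ free and unpenalized.

The class $\mathcal G_\sigma$ consists of the functions
$$
f(x)=f(0)+\int\big(\sigma(\langle v,x\rangle+b)-\sigma(b)\big)\,d\alpha(v,b), \tag{2.1}
$$
where $\alpha$ is a signed measure with $\int\|v\|_2\,d|\alpha|<\infty$. We let $\|f\|_{\mathcal R}$ be the infimum of this last integral over all representations. Our upper bounds remain valid if it is computed from any particular representing measure instead.

### 2.3. Model and assumptions.

The observations are $Y_i=f^*(X_i)+\varepsilon_i$, where:

- **(M1)** $f^*\in\mathcal G_\sigma$;
- **(M2)** the $X_i$ are i.i.d. with an arbitrary law $\mu$ on $\mathbb B^d$;
- **(M3)** the $\varepsilon_i\sim N(0,\sigma_i^2)$ are independent of each other and of the $X_i$, with $0<\sigma_i\le\sigma_\varepsilon$.

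These are the assumptions of Wang and Lin (2021), except that $\mu$ need not have a density.

## 3. Exact interpolation on the sample.

Let $K$ be the closed convex hull of $\{\pm\phi_w:\|w\|_2\le1\}$ in the space of continuous functions on $\mathbb B^d$, and let $K_X=\{h(X):h\in K\}$. The set $K$ is symmetric and contains the constants $0$ and $1$. Its members are bounded by $\sqrt2$, and $sK+tK=(s+t)K$ for $s,t\ge0$. By homogeneity of the ReLU, a network with zero intercept belongs to $\nu(\theta)K$.

**Lemma 3.1.** *(a) If $f\in\mathcal G_\sigma$, then $f-f(0)\in3\|f\|_{\mathcal R}K$.*

*(b) If $f\in SK$ with $S\ge0$, and $m\ge n+1$, then some network of width $m$ with zero intercept and $\nu(\theta)\le S$ agrees with $f$ at $X_1,\dots,X_n$.*

Part (a) plays the role of Proposition D.1 of Wang and Lin (2021). Part (b) replaces their approximation theorem. The loss sees a network only at the sample points, so the accuracy of the comparison network elsewhere is irrelevant.

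## 4. Gaussian width of the scaled variation ball.

Both sources of randomness are controlled by the following estimate.

**Lemma 4.1.** *For all $X_1,\dots,X_n\in\mathbb B^d$, we have $\gamma(K_X)\le\sqrt{8/n}$.*

### 4.1. Control of the noise.

We split the noise into a part that the penalty absorbs and a short vector that the squared loss absorbs.

**Lemma 4.2.** *Let $H\subset\mathbb R^n$ be a fixed bounded set with $0\in H$ and $\gamma(H)\le\sqrt{8/n}$. There is a random variable $D\ge0$ with $\mathbb ED^4\le C\sigma_\varepsilon^4/n^2$ such that*
$$
\langle\varepsilon,z\rangle_n\le\frac{3\sigma_\varepsilon}{\sqrt n}\,T+D\|z\|_n\qquad\text{for all }T\ge0\text{ and }z\in TH. \tag{4.1}
$$

### 4.2. Control of the design.

Define $W=\sup_{h\in K}\big(\|h\|_{L^2(\mu)}^2-\|h\|_n^2\big)\ge0$, a function of the predictors alone. By scaling,
$$
\|h\|_{L^2(\mu)}^2\le\|h\|_n^2+WT^2\qquad\text{for all }T\ge0\text{ and }h\in TK. \tag{4.2}
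$$

**Lemma 4.3.** *We have $\mathbb EW\le21/\sqrt n$.*

Since (4.1) and (4.2) hold for all $T$ at once, they apply at the random radius determined by the estimator.

## 5. Generalization rates.

Set $S=3\|f^*\|_{\mathcal R}$ if the intercept is free, and $S=3\|f^*\|_{\mathcal R}+|f^*(0)|$ if it is fixed at zero.

**Theorem 5.1.** *Assume (M1)–(M3). Let $m\ge n+1$ and $\lambda\ge3.3\,\sigma_\varepsilon/\sqrt n$. Then any global minimizer $\hat\theta$ of (1.1) satisfies*
$$
\mathbb E\|g(\hat\theta;\cdot)-f^*\|_{L^2(\mu)}^2\le C\left(\lambda S+\frac{S^2}{\sqrt n}+\frac{\sigma_\varepsilon^2}{n}\right). \tag{5.1}
$$

The theorem of Wang and Lin follows, without its approximation term.

**Corollary 5.1.** *Assume (M1)–(M3) and $\|f^*\|_{\mathcal R}>0$. Let $n>d$, $m\ge n+1$ and $\lambda=4\sigma_\varepsilon\sqrt{\tau\log(n/d)/n}$ with $\tau\ge1$. Then*
$$
\mathbb E\|g(\hat\theta;\cdot)-f^*\|_{L^2(\mu)}^2\le c_*\|f^*\|_{\mathcal R}\sqrt{\frac{\log n}{n}},
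$$
*where $c_*$ does not depend on $n$, $m$ or $\mu$. For $n\ge2d$ it does not depend on $d$ either, and one may take*
$$
c_*=C\big(\sigma_\varepsilon\sqrt\tau\,S+S^2+\sigma_\varepsilon^2\big)/\|f^*\|_{\mathcal R}.
$$

The condition $n>d$ only says that $\lambda>0$. The range $n\ge2d$ covers the regime $d=o(n)$ in which Wang and Lin prove their norm bound. In this range, if $S=3\|f^*\|_{\mathcal R}$, then (5.1) also gives $c_*=C\sigma_\varepsilon\sqrt\tau$ whenever
$$
(n\log n)^{-1/2}\le\|f^*\|_{\mathcal R}/\sigma_\varepsilon\le(\log n)^{1/2}.
$$
For a fixed target, this holds for all large $n$.

### 5.1. Sharpness.

Nothing in this subsection is needed for the upper bounds. Wang and Lin leave $c_*$ unspecified, and the constants in their proof involve moments of $Y$, hence $f^*$. The next result shows that this dependence, and the exclusion of the zero target, are unavoidable.

**Proposition 5.1.** *(a) If $f^*=0$ and $\lambda>0$, the left side of (1.2) is positive.*

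*(b) If $\mu$ is uniform on $\mathbb B^d$, then for every $R>0$ and every estimator $\hat f$,*
$$
\sup_{\|f^*\|_{\mathcal R}\le R,\ f^*(0)=0}\mathbb E\|\hat f-f^*\|_{L^2(\mu)}^2\ge\frac{2^{-n}R^2}{2d+4}.
$$

Dividing by $R^2$ and letting $m,R\to\infty$ at fixed $n$ shows that no single constant makes (1.2) true for all targets.

Part (b) also shows that the minimax risk over all of $\mathcal G_\sigma$ is infinite. This implies the lower bound of Wang and Lin (2021, Theorem 5.2), which is stated for that unbounded class. On a norm ball, Assouad's method (Tsybakov, 2009, Chapter 2) gives a more informative statement.

**Proposition 5.2.** *Let $d=\lfloor\sqrt n\rfloor$, let $\mu$ be uniform on $\mathbb B^d$, and let all $\sigma_i=\sigma_\varepsilon$. Every estimator $\hat f$ satisfies*
$$
\sup_{\|f^*\|_{\mathcal R}\le2\sigma_\varepsilon,\ f^*(0)=0}\mathbb E\|\hat f-f^*\|_{L^2(\mu)}^2\ge\frac{\sigma_\varepsilon^2}{32\sqrt n}.
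$$

With $\lambda=4\sigma_\varepsilon/\sqrt n$, Theorem 5.1 gives risk at most $C\sigma_\varepsilon^2/\sqrt n$ on this ball in every dimension. Among bounds that do not depend on $d$, this is optimal up to an absolute constant.

## 6. Discussion.

The ridge–lasso duality of Wang and Lin describes the geometry of the global minimizers, but their risk bound can be proved without it. The number of hidden units enters only through the existence of the comparison network. Adding units never enlarges $K$. Indeed, the proof bounds the errors of all global minimizers, at all widths $m\ge n+1$, by a single random variable.

The argument uses Gaussian noise through (F2) and (F3). It does not give the faster rates available for fixed $d$, and, like the original theorem, it does not address how to compute a global minimizer.

## APPENDIX A: INTERPOLATION RESULTS

**Proof of Lemma 3.1.** (a) Let $\|v\|_2=1$. On $\mathbb B^d$, the function $\phi_{(v,b)}-\sigma(b)$ equals $\langle v,x\rangle$ for all $b\ge1$ and vanishes for all $b\le-1$. We may thus assume $|b|\le1$, and then the function lies in $\sqrt2K+K\subset3K$. By homogeneity, the integrand of (2.1) lies in $3\|v\|_2K$ for every $(v,b)$. Since $K$ is closed, convex and symmetric, integration gives $f-f(0)\in3\big(\int\|v\|_2\,d|\alpha|\big)K$. Take the infimum over $\alpha$.

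(b) The set $N=\{\phi_w(X):\|w\|_2\le1\}$ is compact. By (F1), $K_X=\operatorname{conv}(N\cup-N)$, and $f(X)=\sum_{k=1}^{n+1}a_k\phi_{w_k}(X)$ with $\sum_k|a_k|\le S$ and $\|w_k\|_2\le1$. Set the remaining units to zero. ∎

## APPENDIX B: GAUSSIAN WIDTH RESULTS

**Proof of Lemma 4.1.** Put $\tilde X_i=(X_i,1)$. The set $N$ above is the image of $\{(\langle w,\tilde X_i\rangle)_i:\|w\|_2\le1\}$ under the coordinatewise ReLU, which is 1-Lipschitz. By (F2) and Jensen's inequality,
$$
\gamma(N)\le\frac1n\mathbb E_\xi\Big\|\sum_i\xi_i\tilde X_i\Big\|_2\le\frac1n\Big(\sum_i\|\tilde X_i\|_2^2\Big)^{1/2}\le\sqrt{2/n}.
$$
Since $0\in N$, we have $\gamma(K_X)=\gamma(N\cup-N)\le\gamma(N)+\gamma(-N)=2\gamma(N)$. ∎

**Proof of Lemma 4.2.** Write $\varepsilon=\Sigma\xi$ with $\Sigma=\operatorname{diag}(\sigma_i)$, and consider the closed set
$$
A=\Big\{y\in\mathbb R^n:\ \sup_{z\in H}\langle\Sigma y,z\rangle_n\le3\sigma_\varepsilon/\sqrt n\Big\}.
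$$
At $y=\xi$ the supremum is nonnegative, and its mean is $\gamma(\Sigma H)\le\sigma_\varepsilon\sqrt{8/n}$ by (F2). Markov's inequality gives $\mathbb P(\xi\in A)\ge1-\sqrt8/3>1/18$.

Let $y$ be a point of $A$ nearest to $\xi$, and put $D=\sigma_\varepsilon\operatorname{dist}(\xi,A)/\sqrt n$. Then $\varepsilon=\Sigma y+\Sigma(\xi-y)$ and $\|\Sigma(\xi-y)\|_n\le D$, so (4.1) follows from the Cauchy–Schwarz inequality. By (F3), $\mathbb E\exp\{nD^2/(4\sigma_\varepsilon^2)\}\le18$. The inequality $e^t\ge t^2/2$ for $t\ge0$ gives the moment bound. ∎

**Proof of Lemma 4.3.** Let $X'$ be an independent copy of $X$, let $\xi$ be independent of both, and put $s_i=\operatorname{sign}(\xi_i)$. By Jensen's inequality and the exchangeability of $X_i$ and $X_i'$,
$$
\mathbb EW\le\mathbb E\sup_{h\in K}\frac1n\sum_is_i\big(h(X_i')^2-h(X_i)^2\big)\le2\,\mathbb E\sup_{h\in K}\langle s,h^2\rangle_n\le\sqrt{2\pi}\;\mathbb E\sup_{h\in K}\langle\xi,h^2\rangle_n .
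$$
The last step is Jensen's inequality with $\mathbb E(\xi\mid s)=\sqrt{2/\pi}\,s$. Coordinatewise squaring is $2\sqrt2$-Lipschitz on $K_X\subset[-\sqrt2,\sqrt2]^n$. By (F2) and Lemma 4.1, the right side is at most $\sqrt{2\pi}\cdot2\sqrt2\cdot\sqrt{8/n}<21/\sqrt n$. ∎

## APPENDIX C: GENERALIZATION RESULTS

**Proof of Theorem 5.1.** *Zero intercept.* Put $h=g(\hat\theta;\cdot)-f^*$ and $T=\nu(\hat\theta)+S$. Lemma 3.1(a) gives $f^*\in SK$, so $h\in TK$. Comparing $\hat\theta$ with the network of Lemma 3.1(b) gives
$$
\tfrac12\|\varepsilon-h\|_n^2+\lambda\nu(\hat\theta)\le\tfrac12\|\varepsilon\|_n^2+\lambda S,
$$
that is,
$$
\tfrac12\|h\|_n^2+\lambda T\le\langle\varepsilon,h\rangle_n+2\lambda S. \tag{C.1}
$$
Apply Lemma 4.2 conditionally on $X$, with $H=K_X$. Since $3\sigma_\varepsilon/\sqrt n\le10\lambda/11$ and $D\|h\|_n\le D^2+\|h\|_n^2/4$, we obtain
$$
\tfrac14\|h\|_n^2+\tfrac1{11}\lambda T\le2\lambda S+D^2. \tag{C.2}
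$$
This bounds both $\|h\|_n$ and $T$. Substitution in (4.2) yields
$$
\|h\|_{L^2(\mu)}^2\le4(2\lambda S+D^2)+121\,W\,(2S+D^2/\lambda)^2. \tag{C.3}
$$
By Lemma 4.2 and the lower bound on $\lambda$, both $\mathbb E(D^2\mid X)$ and $\mathbb E(D^4\mid X)/\lambda^2$ are at most $C\sigma_\varepsilon^2/n$. As $W$ depends only on $X$,
$$
\mathbb E\|h\|_{L^2(\mu)}^2\le C\big(\lambda S+\sigma_\varepsilon^2/n\big)+C\big(S^2+\sigma_\varepsilon^2/n\big)\,\mathbb EW.
$$
Lemma 4.3 now gives (5.1).

*Free intercept.* Again put $T=\nu(\hat\theta)+S$. By Lemma 3.1(a), the error $g(\hat\theta;\cdot)-f^*$ differs by a constant from some $u\in TK$. The residuals of a minimizer have mean zero, so the error equals $h+\bar\varepsilon$ with $h=u-\bar u$.

Compare $\hat\theta$ with the network of Lemma 3.1(b) for $f^*-f^*(0)$, given the intercept $f^*(0)+\bar\varepsilon$. The two residual vectors are $\varepsilon-\bar\varepsilon-h$ and $\varepsilon-\bar\varepsilon$. Since $\bar h=0$, inequality (C.1) holds again.

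Let $\Pi z=z-\bar z$ be the centering projection. Then $h(X)\in T\,\Pi K_X$, and $\gamma(\Pi K_X)\le\gamma(K_X)$ by (F2). Thus Lemma 4.2 with $H=\Pi K_X$ gives (C.2). Since $|\bar u|\le\sqrt2\,T$, we have $h\in3TK$, so (C.3) holds with $9W$ in place of $W$. Take expectations as before, and use $(h+\bar\varepsilon)^2\le2h^2+2\bar\varepsilon^2$ and $\mathbb E\bar\varepsilon^2\le\sigma_\varepsilon^2/n$. ∎

**Proof of Corollary 5.1.** If $n\ge2d$, Theorem 5.1 applies because $4\sqrt{\log2}>3.3$. The claim follows from $\lambda\le4\sigma_\varepsilon\sqrt{\tau\log n/n}$ and $n^{-1}\le n^{-1/2}\le C\sqrt{\log n/n}$.

For the finitely many $n$ with $d<n<2d$, any finite bound independent of $m$ and $\mu$ suffices. By (C.1) and the Cauchy–Schwarz inequality, (C.2) holds for every $\lambda>0$ with $D=\|\varepsilon\|_n$. Since $\mathbb E\|\varepsilon\|_n^4\le3\sigma_\varepsilon^4$, inequality (C.3) or its free-intercept version provides such a bound. ∎

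## APPENDIX D: LOWER BOUNDS

Under the uniform law on $\mathbb B^d$, the coordinate functions $x_j$ are orthogonal and have squared norm $1/(d+2)$.

**Proof of Proposition 5.1.** (a) The event $|\bar\varepsilon|>\lambda$ has positive probability. On it, put $a=\bar\varepsilon-\lambda\operatorname{sign}(\bar\varepsilon)\ne0$. The constant network $a\phi_{(0,1)}$ has objective value $(\|\varepsilon\|_n^2-a^2)/2$, so no minimizer vanishes on the whole sample. The sample lies almost surely in the support of $\mu$. By continuity, the fitted network then has positive $L^2(\mu)$ norm.

(b) Let $f_\pm(x)=\pm R\sigma(x_1)$. With probability $2^{-n}$, every predictor has a nonpositive first coordinate, and the two targets generate the same data. On this event, the parallelogram law shows that the average of the two squared errors is at least $\|f_+\|_{L^2(\mu)}^2=R^2/(2d+4)$. ∎

**Proof of Proposition 5.2.** For $s\in\{\pm1\}^d$, let $f_s(x)=a\langle s,x\rangle$ with $a=\sigma_\varepsilon\sqrt{(d+2)/(4n)}$. The identity $t=\sigma(t)-\sigma(-t)$ gives $\|f_s\|_{\mathcal R}\le2a\sqrt d\le2\sigma_\varepsilon$. Let $\hat s_j\in\{\pm1\}$ be the sign of $\int\hat f(x)x_j\,d\mu$, with ties broken arbitrarily. By Bessel's inequality,
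$$
\|\hat f-f_s\|_{L^2(\mu)}^2\ge\frac{\sigma_\varepsilon^2}{4n}\,\#\{j:\hat s_j\ne s_j\}.
$$
If $s$ and $s'$ differ in one coordinate, the corresponding data laws have Kullback–Leibler divergence $2na^2/\{\sigma_\varepsilon^2(d+2)\}=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for uniformly random $s$, each $\hat s_j$ is wrong with probability at least $1/4$. The average risk is therefore at least $\sigma_\varepsilon^2d/(16n)\ge\sigma_\varepsilon^2/(32\sqrt n)$. ∎
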